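# Counting the Strict Saddles of Gaussian Phase Retrieval on the Rank-One Matrix Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Li and Zhang proved that the least-squares loss of real Gaussian phase retrieval, with $m\ge n$ measurements in dimension $n$, has finitely many critical points on the rank-one matrix manifold. We determine how many there are when $n\to\infty$, $m/n\to\infty$ and $\log m=o(n)$. With probability tending to one, the number is $(3/2)^{n/2+o(n)}$. The nondegenerate strict saddles near the ring of population saddles already attain this exponent. We also settle their finiteness conjecture for complex measurements: for $n\ge2$, there are almost surely finitely many critical circles if and only if $m\ge 2n-1$.

## 1. Introduction

Phase retrieval is a standard example of a nonconvex problem with a benign landscape. With enough Gaussian measurements, its spurious critical points have directions of negative curvature [6][22], so gradient methods tend to escape them.

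Hou, Li and Zhang [12, Section 4] examined these critical points on the rank-one matrix manifold. For the expected loss they form a submanifold of dimension $n-2$, the "hyper ring". For a specific realization, however, there are only finitely many, and the proof in [12] bounds their number by $(3^n-1)/2$. This leaves open whether the ring breaks into a few saddles or into a great many. Its topology does not decide the matter, since the ring is a projective space, which carries functions with only $n-1$ critical points.

Our main contribution is the exact exponential order of this number. For real Gaussian measurements with $m/n\to\infty$ and $\log m=o(n)$, it is $(3/2)^{n/2+o(n)}$ with probability tending to one. Thus the base $3$ can be lowered to $\sqrt{3/2}$ and no further. The range includes the sample size $m\asymp n\log n$ of the strict saddle theorem in [12]. The loss is not truncated, and the upper bound covers all critical points. We also show that the conjecture of [12] on complex measurements holds precisely when $m\ge2n-1$.

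A parallel line of research counts critical points with the Kac–Rice formula. For Gaussian fields on spheres, mean counts were found in [3][9], and concentration for pure models was proved in [20][21]. The closest work is that of Maillard, Ben Arous and Biroli [15] on generalized linear models with $m/n$ fixed. They obtain a variational formula for the *mean* count and predict the *typical* count by the nonrigorous replica method. The first-moment theory was extended in [2] and applied to a normalized phase retrieval loss in [16]. These works give no rigorous lower bound for a typical realization, and we know of no published exponential one for phase retrieval.

Two difficulties arise: the landscape is not Gaussian, and the Hessians have no spectral gap at zero. We normalize the gradient along the ring so that it is exactly standard Gaussian at each point. We then weight each zero by its inverse Jacobian determinant, which removes all determinants from the second moment. The normalized weighted count has a lognormal limit with second moment $16/7$. We identify it by the small subgraph conditioning method of Robinson–Wormald and Janson [13][18], using signed cycles as in [1]. Conditioning on the measurements of the signal and of the current point follows [15].

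Section 2 states the results and collects tools. Section 3 studies the Hessian along the ring. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the complex case, and Section 7 concludes.

## 2. Phase retrieval on the manifold

### 2.1. Setting and main results

Let $x\in\mathbb R^n\setminus\{0\}$ and $X=xx^\top$. Let $A\in\mathbb R^{m\times n}$ have independent standard Gaussian rows $a_j$. On $\mathcal M_1=\{\pm zz^\top:z\ne0\}$, with the Frobenius metric, consider
$$f(Z)=\frac1{2m}\sum_{j=1}^m\langle a_ja_j^\top,Z-X\rangle^2 .$$
Let $N$ be the number of critical points of $f$. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

**Theorem 2.1 (Number of critical points).** *Suppose $n\to\infty$, $m/n\to\infty$ and $\log m=o(n)$. For every $\varepsilon>0$, the following hold with probability tending to one.*

1. *There are at least $(3/2)^{n/2}e^{-\varepsilon n}$ nondegenerate critical points $Z$ with*
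$$\frac{\langle Z,X\rangle}{\|Z\|_F\|X\|_F}\le\varepsilon,\quad \Big|\frac{\|Z\|_F}{\|X\|_F}-\frac13\Big|\le\varepsilon,\quad \lambda_{\min}(\operatorname{Hess}f(Z))\le-6+\varepsilon,\quad \Big|\operatorname{index}(Z)-\frac n2\Big|\le\varepsilon n. \tag{2.1}$$
2. *$N\le(3/2)^{n/2}e^{\varepsilon n}$.*

**Theorem 2.2 (Complex case).** *Let $n\ge2$, let $x\in\mathbb C^n\setminus\{0\}$, and let the $a_j$ be independent standard complex Gaussian vectors. The nonzero critical points of $z\mapsto\sum_j(|a_j^*z|^2-|a_j^*x|^2)^2$ almost surely form finitely many circles $\{e^{i\theta}z\}$ if $m\ge2n-1$, and infinitely many if $m\le2n-2$.*

Until Section 6 we work under the assumptions of Theorem 2.1, and "with high probability" means with probability tending to one. Put $K=m/n$, $d=n-1$ and $k=n-2$. By rotation and scaling, take $x$ to be the first coordinate vector. Write $A=[t,B]$ and $a_j=(t_j,b_j)$. For $z=(\alpha,ru)$ with $r\ge0$ and $u\in\mathbb S^k\subset\mathbb R^d$, define entrywise
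$$g=Bu,\qquad s=\alpha t+rg,\qquad \psi=s(s^2-t^2),\qquad D=3s^2-t^2 .$$
We also regard $D$ as a diagonal matrix.

The branch $\{-zz^\top\}$ has no critical points, because the radial derivative there is $m^{-1}\sum_j(s_j^2+t_j^2)s_j^2>0$. On the other branch, $z\mapsto zz^\top$ is a two-to-one local diffeomorphism. The gradient and Hessian of $f(zz^\top)$ are $2/m$ times
$$F(z)=A^\top\psi,\qquad F'(z)=A^\top DA .$$
By [12, Section 4.2], $F$ almost surely has at most $3^n$ zeros. This bound is attained at $m=n$, where $F=0$ means $s_j\in\{0,\pm t_j\}$ for all $j$.

### 2.2. The expectation

In this subsection $t,g$ are independent standard normal scalars, and $\|\cdot\|_2$ is the Gaussian $L^2$ norm. We have
$$\bar F(\alpha,r):=\mathbb E[(t,g)\psi]=\big(3\alpha(\alpha^2+r^2-1),\ r(3\alpha^2+3r^2-1)\big).$$
Its zeros with $r\ge0$ are $(0,0)$, $(\pm1,0)$ and the ring $(0,r_*)$, where $r_*=3^{-1/2}$. The respective Jacobians are $\operatorname{diag}(-3,-1)$, $\operatorname{diag}(6,2)$ and $\operatorname{diag}(-2,2)$. Note that $\partial_g\psi=rD$. On the ring, $\psi$ equals
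$$\psi_*=r_*\Big[\frac{g^3-3g}3-(t^2-1)g\Big],\qquad \|\psi_*\|_2^2=\frac89,\qquad \frac{\|\partial_g\psi_*\|_2^2}{\|\psi_*\|_2^2}=\frac32. \tag{2.2}$$
The last ratio is the source of the exponent. The Hermite components of degrees $1$ and $3$ in $g$ carry the fractions $3/4$ and $1/4$ of $\|\psi_*\|_2^2$. So if $g_1,g_2$ have correlation $q$, then $\psi_*(t,g_1)$ and $\psi_*(t,g_2)$ have correlation
$$\chi(q)=\frac{3q+q^3}4,\qquad 1-\chi(q)^2=(1-q^2)\Big(1+\frac{7q^2+q^4}{16}\Big). \tag{2.3}$$

### 2.3. Tools for specific realizations

We use the following known results.

**(T1)** Let $P$ be a nonconstant real polynomial of degree at most $\ell$ in independent standard Gaussians. Then $\Pr(|P|\le\delta\|P\|_2)\le C_\ell\delta^{1/\ell}$ and $|\mathbb Ee^{iP}|\le C_\ell(\operatorname{Var}P)^{-1/(2\ell)}$ [7][14]. Also $\|P\|_p\le C_{\ell,p}\|P\|_2$, by hypercontractivity.

**(T2)** Let $\Gamma$ be a standard Gaussian $m\times k$ matrix and let $\Lambda$ be a fixed $m\times m$ matrix. With probability at least $1-2e^{-\tau^2/2}$, all singular values of $\Lambda\Gamma$ lie within $\|\Lambda\|(\sqrt k+1+\tau)$ of $\|\Lambda\|_F$. This is Gordon's inequality [11] with Gaussian concentration. For locally Lipschitz $h$, we have $\mathbb Ee^{h(\Gamma)-\mathbb Eh}\le\mathbb Ee^{\pi^2|\nabla h|^2/8}$ [17].

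**(T3)** For square matrices, $\det(I+|H+H'|)\le\det(I+|H|)\det(I+|H'|)$, where $|H|=(H^\top H)^{1/2}$ [19].

Put $L=(\log K)^2$.

**Lemma 2.3 (Uniform law).** *There is an event $\mathcal U$ with $n^{-1}\log\Pr(\mathcal U^c)\to-\infty$ on which*
$$\frac1m\sum_jP(\xi_j)\mathbf 1\{|\xi_j|^2\le L\}=\mathbb EP+o(1)\|P\|_2. \tag{2.4}$$
*Here $\xi_j$ is $(t_j,b_j\cdot u)$ or $(t_j,b_j\cdot u,b_j\cdot u')$. The error is uniform over orthonormal $u,u'$ and polynomials $P$ of degree at most $6$. In particular,*
$$\frac1m\sum_jP(\xi_j)^2\ge(1-o(1))\|P\|_2^2\qquad\text{when }\deg P\le3. \tag{2.5}$$

*Proof.* It suffices to treat monomials. The sets $\{|\xi|^2\le L,\ P(\xi)>y\}$ are given by two polynomial inequalities of bounded degree in $O(n)$ parameters, so they have VC dimension $O(n)$ [10]. By the Vapnik–Chervonenkis inequality, all their empirical frequencies are within $K^{-1/3}$ of their probabilities, except with probability $\exp(Cn\log K-cnK^{1/3})$. Integrating over $|y|\le L^3$ gives an error $O(L^3K^{-1/3})$. The truncation changes $\mathbb EP$ by $O(e^{-cL})$. ∎

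For given $t,g,\alpha,r$, we write
$$J=\{j:t_j^2+g_j^2\le L\},\qquad R^2=\sum_{j\notin J}(t_j^2+g_j^2),\qquad \Lambda_J=\frac r{|\psi|}\operatorname{diag}(D_j\mathbf 1_{j\in J}).$$

## 3. The Hessian along the hyper ring

Let $\mathfrak s$ have the semicircle law on $[-2,2]$. Its logarithmic potential is classical:
$$\mathbb E\log|y+\sqrt v\,\mathfrak s|=\begin{cases}\frac12\log v-\frac12+\frac{y^2}{4v},& y^2\le4v,\\[2pt] \log w+\frac v{2w^2},& |y|=w+v/w,\ w\ge\sqrt v.\end{cases} \tag{3.1}$$
Put $\phi_\epsilon(y,v)=\mathbb E\log(\epsilon+|y+\sqrt v\,\mathfrak s|)$.

**Lemma 3.1.** *Let $\Gamma$ be a standard Gaussian $m\times k$ matrix with rows $\gamma_j$. Let $\Lambda_0=\operatorname{diag}(\lambda_j)$ be deterministic, with $v:=\|\Lambda_0\|_F^2=O(1)$ and $\sqrt k\|\Lambda_0\|\to0$. Put $H_0=k^{-1/2}\sum_j\lambda_j(\gamma_j\gamma_j^\top-I)$.*

*(a) For fixed $\epsilon>0$, uniformly in $y\in\mathbb R$,*
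$$\mathbb E\det(\epsilon I+|yI+H_0|)\le e^{k\phi_\epsilon(y,v)+o(k)}.$$

*(b) Suppose also that $v\to3/2$ and $\operatorname{tr}\Lambda_0=o(\sqrt k)$. Let $\Lambda$ be deterministic and symmetric, with $\operatorname{rank}(\Lambda-\Lambda_0)=o(k)$. With high probability, $H=k^{-1/2}\Gamma^\top\Lambda\Gamma$ has $k/2+o(k)$ negative eigenvalues, and*
$$\|H^{-1}\|\le k^3,\qquad |\det H|\ge\Big(\frac3{2e}\Big)^{k/2}e^{-o(k)}.$$

*Proof.* (a) Expand $k^{-1}\mathbb E\operatorname{tr}H_0^p$ over closed walks of length $2p$ that alternate between rows and columns of $\Gamma$. In a nonzero term, each row occurs at least twice and each edge occurs an even number of times. The walk therefore has at most $p+1$ vertices, and the terms with $b$ distinct rows contribute $O((\sqrt k\|\Lambda_0\|)^{p-2b})$.

Only $b=p/2$ survives. These terms depend only on the covariance of $\gamma_j\gamma_j^\top-I$, which is that of the Gaussian orthogonal ensemble. So the moments equal those of $\sqrt v\,\mathfrak s$ up to $o(1)$.

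For Lipschitz $\varphi$, the function $h=\operatorname{tr}\varphi(H_0)$ consequently has mean $k\,\mathbb E\varphi(\sqrt v\,\mathfrak s)+o(k)\operatorname{Lip}\varphi$. Also $|\nabla h|\le2\|\Lambda_0\Gamma\|\operatorname{Lip}\varphi$, so (T2) gives $\mathbb Ee^{\pm(h-\mathbb Eh)}=O(1)$. Taking $\varphi=\log(\epsilon+|y+\cdot|)$ proves (a).

(b) By the preceding paragraph and interlacing, the spectral law of $H$ tends in probability to that of $\sqrt{3/2}\,\mathfrak s$. This gives the number of negative eigenvalues. It remains to control the small ones.

Suppose $\Lambda'$ is symmetric and $\operatorname{rank}(\Lambda'-\Lambda_0)\le2k$. Its singular values satisfy $s_i(\Lambda')\ge s_{i+2k}(\Lambda_0)$. Hence $\Lambda'^2\succeq\Lambda_1^2$ for a symmetric $\Lambda_1$ with $\|\Lambda_1\|\le\|\Lambda_0\|$ and $\|\Lambda_1\|_F^2\to3/2$. In particular $\|\Lambda'\|_F\ge1$, and by (T2) the event $\mathcal E=\{\Gamma^\top\Lambda^2\Gamma\succeq I\}$ has high probability.

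By Schur's formula, $1/(H^{-1})_{11}$ is $k^{-1/2}$ times a quadratic form in the first column of $\Gamma$. Its matrix is such a $\Lambda'$ and is independent of that column. The same observation shows inductively that all principal minors are almost surely nonzero. By (T1), $|(H^{-1})_{11}|\le k$ with high probability.

Let $\zeta$ be an independent standard Gaussian vector. Orthogonal invariance gives $|\zeta^\top H^{-1}\zeta|\le2k^2$, and (T1) gives $|\zeta^\top H^{-1}\zeta|\ge2\|H^{-1}\|_F/k$, both with high probability. Thus $\|H^{-1}\|\le k^3$.

Next we adapt an argument of Erdős, Schlein and Yau [8]. Let $N_\eta$ count the eigenvalues in $[-\eta,\eta]$. Let $P_l$ be the spectral projection on this interval of the minor that omits row and column $l$. Its rank $N^{(l)}$ is at least $N_\eta-1$. Let $h_l$ be column $l$ of $H$ without its diagonal entry. Schur's formula gives
$$\frac{N_\eta}{2\eta}\le\operatorname{Im}\operatorname{tr}(H-i\eta)^{-1}\le\sum_l\frac{2\eta}{|P_lh_l|^2}.$$
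When $N_\eta\ge4$, this implies $N_\eta^2\le16\eta^2\sum_l(N^{(l)}-2)|P_lh_l|^{-2}$.

Given the other columns of $\Gamma$, the vector $h_l$ is centered Gaussian. Its covariance depends only on those columns and is at least $I/k$ on $\mathcal E$. The reciprocal of a chi-square variable with $p\ge3$ degrees of freedom has mean $1/(p-2)$. Therefore $\mathbb E[N_\eta^2;\mathcal E]\le9+16k^2\eta^2$.

Finally, if $\|H^{-1}\|\le k^3$, then
$$\log|\det H|=\operatorname{tr}\log\max(|H|,\eta)-\int_{k^{-3}}^\eta N_\tau\frac{d\tau}\tau .$$
For fixed $\eta<1$, the first term is at least $\frac k2\log\frac3{2e}-o(k)$ with high probability, by (3.1). The integral has mean at most $9\log k+4k\eta$ on $\mathcal E$. Apply Markov's inequality and let $\eta\to0$. ∎

## 4. Exponentially many strict saddles

### 4.1. A weighted count

Call $(t,g)\in\mathbb R^m\times\mathbb R^m$ *good* if two conditions hold:

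- its empirical moments of degree at most $6$ differ from the Gaussian moments by less than $m^{-1/4}$;
- $m^{-1}\sum_j(t_j^2+g_j^2)^6$ is less than twice its Gaussian mean.

This is an open condition, and it has high probability for fixed $u$. For good $(t,g)$, the equations $t\cdot\psi=g\cdot\psi=0$ have a unique solution $(\alpha,r)$ near $(0,r_*)$, by the implicit function theorem. The solution is a smooth function of the empirical moments. When $(t,Bu)$ is good, use this solution to define
$$z(u)=(\alpha,ru),\qquad \nu=\psi/|\psi|,\qquad G(u)=B^\top\nu\in u^\perp .$$
Then $G$ is an odd tangent field on an open subset of $\mathbb S^k$, and $G(u)=0$ exactly when $F(z(u))=0$.

Given a good $(t,g)$, the vector $G(u)$ is standard Gaussian in $u^\perp$. It is independent of
$$A^u=[t,\ B-\nu G(u)^\top],$$
which is the data matrix conditioned on $G(u)=0$. For $(t,g)$ not good, we set $\nu=0$ and $A^u=A$, and leave $G(u)$ undefined.

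Fix $0<\varepsilon<1/5$ and a large constant $C_1$. Put
$$\Delta=\Big(\frac{3k}{2e}\Big)^{k/2}e^{-\varepsilon k/2},\qquad \omega=(2\pi)^{-k/2}|\mathbb S^k|\asymp(e/k)^{k/2}.$$
Call a zero $u$ of $G$ *counted* if $|\det G'(u)|\ge\Delta$, if $z(u)z(u)^\top$ is nondegenerate and satisfies (2.1), and if $G$ has no other zero within distance $m^{-C_1}$. Define
$$W=\frac1\omega\sum_{u\text{ counted}}\frac1{|\det G'(u)|}.$$
The number of critical points of the kind sought in Theorem 2.1(1) is at least
$$\tfrac12W\omega\Delta\asymp W(3/2)^{k/2}e^{-\varepsilon k/2}. \tag{4.1}$$

Apply the Kac–Rice formula, that is, the coarea formula for the two projections of the smooth manifold $\{(u,A):G(u)=0\}$. The determinant cancels. For every bounded measurable $\varphi$ invariant under right rotations of $B$, and any fixed $u$, we get
$$\mathbb E[W\varphi(A)]=\mathbb E[\varphi(A^u);\ u\text{ is counted for }A^u]. \tag{4.2}$$

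**Lemma 4.1.** *With high probability, $u$ is counted for $A^u$.*

*Proof.* Put $V=[t,g]$, so that $V^\top DV=m(\operatorname{diag}(-2,2)+o(1))$. Vary $g$ in a direction $h\perp\psi$ and differentiate $V^\top\psi=0$. The variation of $\psi$ is $r(D-DV(V^\top DV)^{-1}V^\top D)h$.

For $A^u$, the restriction of $B$ to $u^\perp$ is $\Pi\Gamma$, where $\Pi=I-\nu\nu^\top$ and $\Gamma$ is standard Gaussian, independent of $(t,g)$. Hence
$$G'(u)=\Gamma^\top\Lambda\Gamma,\qquad \Lambda=\frac r{|\psi|}\,\Pi\big(D-DV(V^\top DV)^{-1}V^\top D\big)\Pi .$$

We check the hypotheses of Lemma 3.1(b), conditionally on $(t,g)$, with $\Lambda_0=\Lambda_J$. We have $\|\Lambda_J\|\le CL/\sqrt m$, and $\|\Lambda_J\|_F^2\to3/2$ in probability by (2.2). Since $\mathbb ER^2\le Cme^{-L/4}=o(n)$, the rank of $\Lambda-\Lambda_J$ is at most $|J^c|+4=o_P(k)$. Since $(\alpha,r)=(0,r_*)+O_P(m^{-1/2})$, we have $\sum_jD_j=O_P(\sqrt m)$. Thus $\operatorname{tr}\Lambda_J=O_P(1)+O(R^2/\sqrt m)=o_P(\sqrt k)$. The lemma now gives $|\det G'(u)|\ge\Delta$.

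The Schur complement of the block $V^\top DV$ in $F'(z)$ is $(|\psi|/r)G'(u)$. This gives nondegeneracy and the index. For $\xi=zx^\top+xz^\top$, we have
$$\langle\operatorname{Hess}f[\xi],\xi\rangle=\tfrac2m\,t^\top Dt=-4+o(1),\qquad \|\xi\|_F^2=\tfrac23+o(1).$$
So (2.1) holds.

With high probability $\|A^u\|\le m$, and then the bound on $G'(u)^{-1}$ gives $\|F'(z)^{-1}\|\le m^C$. The second derivatives of $F$ near $z$, and the Lipschitz constant of $z(\cdot)$, are also at most $m^C$. Taylor's formula gives the required isolation if $C_1$ is large. ∎

### 4.2. The second moment

**Lemma 4.2.** $\limsup\mathbb EW^2\le16/7$.

*Proof.* Since $\omega\Delta\to\infty$, we have $W\le3^n$, so $\mathcal U^c$ contributes $o(1)$. Pairs $u_2=\pm u_1$ contribute at most $2\mathbb EW/(\omega\Delta)=o(1)$. For other pairs, write
$$q=u_1\cdot u_2,\qquad \vartheta=\sqrt{1-q^2},\qquad \kappa=\nu_1\cdot\nu_2 .$$
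In this proof, subscripts $1,2$ refer to the two points. Counted pairs have $\vartheta>m^{-C}$.

*Step 1: the correlation $\kappa$.* We claim that on $\mathcal U$, whenever both points are good,
$$1-\kappa^2\ge(1-o(1))(1-\chi(q)^2). \tag{4.3}$$
Freeze $(\alpha_i,r_i)$, and let $\bar\kappa$ be the Gaussian correlation of the two resulting cubic polynomials. Hermite expansion in $g_i$ gives $|\bar\kappa|\le\sum_{l=0}^3\pi_l|q|^l$. Here $\pi_l$ is the fraction of the squared norm in degree $l$, averaged over the two polynomials. Since $\pi_1\to3/4$ and $\pi_3\to1/4$, we get $1-|\bar\kappa|\ge(1-o(1))(1-\chi(|q|))$. This implies (4.3) for $\bar\kappa$. The claim follows because (2.5) gives
$$1-\kappa^2=\min_\lambda\frac{|\psi_2-\lambda\psi_1|^2}{|\psi_2|^2}\ge(1-o(1))(1-\bar\kappa^2).$$
Let $\mathcal O$ be the event that both points are good and (4.3) holds. It depends only on $(t,g_1,g_2)$.

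*Step 2: reduction to two coordinates.* Let $\delta_\eta$ denote the centered Gaussian density with covariance $\eta^2I$. On $\mathcal U$, the remaining part of $W^2$ is at most
$$\liminf_{\eta\to0}\ \omega^{-2}\iint_{\vartheta>m^{-C}}\mathbf 1_{\mathcal O}\,\delta_\eta(G(u_1))\,\delta_\eta(G(u_2))\,du_1\,du_2 .$$
The components of $G(u_1)$ and $G(u_2)$ in the plane of $u_1,u_2$ are
$$X_1=\nu_1\cdot g_2/\vartheta,\qquad X_2=\nu_2\cdot g_1/\vartheta .$$
Given $(t,g_1,g_2)$, the other components form $k-1$ independent Gaussian pairs with correlation $\kappa$. By Fatou's lemma, it suffices to bound $\mathbb E_q[I(q);\vartheta>m^{-C}]$ along an arbitrary sequence $\eta=\eta_n\to0$, where
$$I(q)=2\pi\,\mathbb E\big[\mathbf 1_{\mathcal O}\,\delta_\eta(X_1)\delta_\eta(X_2)(1-\kappa^2)^{-(k-1)/2}\big]$$
and $q$ has density $(1+o(1))\sqrt{k/2\pi}\,(1-q^2)^{(k-2)/2}$.

*Step 3: a density bound.* Let $Y$ be the vector of centered empirical moments of $(t,g_1,g_2)$ of degrees $1$ to $6$, multiplied by $\sqrt m$. At $q=0$, (T1) shows that a fixed power of the characteristic function of one summand is integrable. By the local limit theorem [5, Theorem 19.1], the density of $Y$ converges uniformly to a nondegenerate Gaussian density.

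For general $q$, the law of $Y$ is a linear image of its law at $q=0$. The linear map has inverse of norm $O(\vartheta^{-6})$ and tends to the identity as $q\to0$. So $Y$, and its partial sum over either half of the sample, have densities at most $C\vartheta^{-C}$.

Each coordinate of such a partial sum is $m^{-1/2}\sum_j\xi_j$, where the $\xi_j$ are independent and centered with bounded variance. On $\mathcal O$ we have $\sum_j\xi_j^2\le Cm$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives
$$\mathbb E\exp\Big(\lambda\sum\xi_j-\frac{\lambda^2}2\sum\xi_j^2\Big)\le e^{Cm\lambda^2},$$
and hence $\Pr(|\sum\xi_j|\ge y\sqrt m,\ \sum\xi_j^2\le Cm)\le2e^{-cy^2}$.

One of the two partial sums has norm at least $|Y|/2$. Apply the tail bound to that half and the density bound to the other. The law of $Y$ restricted to $\mathcal O$ then has density at most
$$C\vartheta^{-C}e^{-c|y|^2}. \tag{4.4}$$

Let $y'$ consist of all coordinates of $Y$ except those of the monomials $g_1^3g_2$ and $g_1g_2^3$. For fixed $y'$, $X_1$ is an affine function of the first omitted coordinate alone, and $X_2$ of the second alone. The slopes are $r_i^3\sqrt m/(|\psi_i|\vartheta)\ge c$. Changing variables to $(y',X_1,X_2)$ in (4.4) gives
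$$\mathbb E\big[\mathbf 1_{\mathcal O}\,\delta_\eta(X_1)\delta_\eta(X_2)e^{c|Y|^2/2}\big]\le C\vartheta^{-C}. \tag{4.5}$$

*Step 4: integration over $q$.* Fix a small $q_0>0$. By (2.3), (4.3) and (4.5), the range $|q|\ge q_0$ contributes at most
$$m^Ce^{o(n)}(1+7q_0^2/16)^{-(k-1)/2}=o(1).$$

On $\mathcal O$, $\kappa$ is a smooth function of the moments, and it is linear in those involving both $g_1$ and $g_2$. Thus $|\kappa-\chi(q)|\le C|Y|/\sqrt m$. For $|q|\le q_0$, (4.3) also gives $\kappa^2\le q_0^2+o(1)$. With $\tau=\sqrt k\,q$, it follows that
$$(1-\kappa^2)^{-(k-1)/2}\le\exp(0.3\tau^2+C|Y|^2/K).$$
Together with (4.4), this justifies dominated convergence in the variables $(\tau,y',X_1/\eta,X_2/\eta)$.

For fixed $\tau$ and bounded $Y$, we have $k\kappa^2\to9\tau^2/16$. Moreover, $X_1$ tends to the linear function of $Y$ given by the polynomial $\psi_*(t,g_1)g_2/\|\psi_*\|_2$. Indeed, the centering term is of order $\sqrt m\,|q|\,|\bar F(\alpha_1,r_1)|=O(|q||Y|)$. The same holds for $X_2$ with the roles exchanged. Under the limiting Gaussian law, these two functions are standard normal with correlation
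$$\mathbb E[r_*^2(t^2-1)^2]/\|\psi_*\|_2^2=3/4 .$$
Hence $\limsup I(\tau/\sqrt k)\le(1-\frac9{16})^{-1/2}e^{9\tau^2/32}$. Integrating against the standard normal law of $\tau$ gives $(1-\frac9{16})^{-1}=16/7$. ∎

### 4.3. From positive probability to high probability

The second moment alone gives success probability $7/16$. To remove this loss, we identify the statistics responsible for the variance. For even $p\ge2$, put
$$M_j=\frac{(t_j^2-1)(b_jb_j^\top-I)}{\sqrt{2md}},\qquad \mathcal C_p=\sum_{j_1,\dots,j_p\text{ distinct}}\operatorname{tr}(M_{j_1}\cdots M_{j_p}).$$
These statistics are invariant under right rotations of $B$.

**Lemma 4.3.** *Any finitely many of the $\mathcal C_p(A)$ converge jointly in law to independent $\mathcal N(0,2p)$ variables. The same holds for the $\mathcal C_p(A^u)$, with means $\mu_p=2(-3/4)^{p/2}$.*

*Proof.* Take $u=e_1$. Expand the trace over column indices $i_1,\dots,i_p$. Let $\mathcal C_p^\circ$ be the part in which these indices are distinct and at least $3$. It is a sum over cycles of length $2p$ in the row–column graph, each occurring $2p$ times. Its variance tends to $2p$.

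In a joint moment of the $\mathcal C_p^\circ$, a nonzero term has every edge, and hence every vertex, in at least two cycles. By the normalization, only terms with every vertex in exactly two cycles survive. Two cycles that meet then share both edges at each common vertex, so they coincide. This yields Wick's formula for independent $\mathcal N(0,2p)$ variables.

Given $(t,g)$, the last $k$ columns of $A^u$ are independent Gaussians with covariance $I-\nu\nu^\top$. By Wick's formula, they have the same polynomial moments as the columns of $\Gamma+\mathrm i\nu\zeta^\top$, where $\zeta$ is an independent standard Gaussian vector. Rotate $\zeta$ to $|\zeta|e_2$. The joint moments of the $\mathcal C_p(A^u)$ are then those obtained by replacing $b_j$ with
$$b_j+\mathrm i\sqrt{d/m}\,P(t_j,g_j)e_2 .$$
Here $P$ is the cubic form $(|\zeta|/\sqrt d)(\sqrt m/|\psi|)\psi$, or zero when $(t,g)$ is not good. Its random coefficients have bounded moments of all orders, and $P\to\psi_*/\|\psi_*\|_2$ in probability.

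First let $P$ be a fixed cubic form, and call the resulting statistic $\mathcal C_p(P)$. The matrices $M_j$ are then independent and identically distributed. Their mean is supported on the indices $\{1,2\}$, and
$$m\,\mathbb EM_j\to\mathrm i\beta(P)(e_1e_2^\top+e_2e_1^\top),\qquad \beta(P)=\mathbb E[(t^2-1)gP]/\sqrt2 .$$

Split each $M_j$ into its mean and its centered part, and expand in entries. Consider terms with $\ell<p$ mean factors, and sum over the row labels of those factors. Each resulting term has second absolute moment $O((md)^{\ell-p})$. Two terms are orthogonal unless they use the same centered rows and the same column indices outside $\{1,2\}$. So each term is correlated with $O(1)$ others.

Therefore the terms with $b$ distinct column indices outside $\{1,2\}$ have a sum of squared $L^2$ norm $O(d^{\,b+\ell-p})$. If $0<\ell<p$, at least $\ell+1$ positions carry an index in $\{1,2\}$, so $b+\ell<p$. If $\ell=0$, the terms with $b=p$ make up $\mathcal C_p^\circ$. Adding the terms with $\ell=p$, we obtain
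$$\mathcal C_p(P)-\mathcal C_p^\circ-2(\mathrm i\beta(P))^p\to0$$
in $L^2$, and in all moments by (T1).

The left side is a polynomial of bounded degree in the coefficients of $P$. By interpolation, each coefficient of this polynomial tends to zero in all moments. We may therefore substitute the random $P$. By (2.2), $\beta(\psi_*/\|\psi_*\|_2)^2=3/4$, which proves the claim for $A^u$. Taking $P=0$ proves it for $A$. ∎

*Proof of Theorem 2.1(1).* For an even integer $p_0$, let
$$\Psi(y)=\exp\sum_{p\le p_0,\ p\text{ even}}\frac{\mu_py_p-\mu_p^2/2}{2p},\qquad \Psi_M=\min(\Psi,M).$$
Thus $\Psi$ is the likelihood ratio of the two Gaussian limits in Lemma 4.3. Write $\mathbb E_0$ for expectation under the centered limit. By (4.2) and Lemmas 4.1–4.3,
$$\limsup_n\mathbb E(W-\Psi_M(\mathcal C))^2\le\frac{16}7-2\mathbb E_0[\Psi\Psi_M]+\mathbb E_0\Psi_M^2 .$$
As $M\to\infty$, the right side tends to $\frac{16}7-\exp\sum_{p\le p_0}\mu_p^2/(2p)$. This tends to zero as $p_0\to\infty$, because
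$$\sum_{p\text{ even}}\frac{\mu_p^2}{2p}=\sum_{l\ge1}\frac{(9/16)^l}l=\log\frac{16}7 .$$
It follows that $W$ converges in law to $e^{\xi}$, where $\xi$ is normal with mean $-\frac12\log\frac{16}7$ and variance $\log\frac{16}7$. In particular $W\ge1/n$ with high probability, and (4.1) completes the proof. ∎

## 5. The matching upper bound

Critical points need not have good $(t,g)$, since a few large measurements can dominate the higher moments. We show that such points do not raise the exponent.

Let $\rho$ be the distance from $z$ to $\{0,\pm x\}$, and suppose $|z|<2$ and $r>0$. The factorization $\psi=s(s-t)(s+t)$ shows that $\|\psi\|_2\asymp\rho\ge r$. Gaussian integration by parts shows that $\partial_g\psi-g\psi$ has mean zero and variance $\sigma^2=\|\psi\|_2^2+\|\partial_g\psi\|_2^2$. Define
$$U=(t\cdot\psi,\ g\cdot\psi),\qquad T=\frac1{\sigma\sqrt m}\sum_{j\in J}(rD_j-g_j\psi_j),\qquad \mathbb E_\eta[\,\cdot\,]=\frac{\mathbb E[\,\cdot\,;|U|\le\eta]}{\pi\eta^2}.$$

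**Lemma 5.1.** *For fixed $\xi\in\mathbb R$ and $0\le\theta<1/2$, uniformly in $\eta$ and in such $z$,*
$$\mathbb E_\eta\exp(\xi\sqrt n\,T+\theta R^2)\le C\rho^{-2}e^{n\xi^2/2+o(n)}.$$

*Proof.* The exponential is a product $\prod_je^{\varphi(t_j,g_j)}$. On $\{t^2+g^2\le L\}$ we have $|\varphi|\le CL^2/\sqrt K=o(1)$. All truncation errors are $O(e^{-cL})=o(1/K)$. Taylor expansion therefore gives $\mathbb Ee^\varphi=1+(\xi^2/2+o(1))/K$.

The Gaussian density times $e^\varphi$ is at most a constant times the Gaussian density of variance $(1-2\theta)^{-1}$. Under the latter law, (T1) bounds the characteristic function of $(t,g)\psi$ at frequency $w$ by $C(\rho|w|)^{-1/4}$. So a sum of nine copies has density at most $C\rho^{-2}$. Integrate over the first nine samples, and then over the rest. ∎

*Proof of Theorem 2.1(2).* Let $\mathcal U'=\mathcal U\cap\{\|A\|\le m,\ \sum t_j^4\le4m\}$. This event has high probability.

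*Step 1: location of the zeros.* The zeros of $F$ with $r=0$ are $0$ and $\pm x$. At any zero, $\sum s_j^4=\sum s_j^2t_j^2$, so $\sum s_j^4\le\sum t_j^4$. On $\mathcal U'$, (2.5) then gives $|z|<2$. It also shows that the singular values of $F'(0)$ and $F'(\pm x)$ are at least $m/2$. By Taylor's formula, all other zeros lie in
$$\Omega=\{|z|<2,\ r>0,\ \rho>m^{-C}\}.$$
By (T1) and $m>4n$, the vector $F(z)$ has a bounded density, locally uniformly in $z\in\Omega$. A $C^2$ field with this property almost surely has no degenerate zero [4, Proposition 6.5]. The number of zeros in $\Omega$ is thus at most
$$\liminf_{\eta\to0}\frac1{\operatorname{vol}(\mathbb B^n_\eta)}\int_\Omega\mathbf 1\{|F|\le\eta\}\,|\det F'|\ r^k\,d\alpha\,dr\,du . \tag{5.1}$$

*Step 2: the determinant.* Fix $z\in\Omega$. Let $\mathcal V\supset\mathcal U$ be the event that $(t,g)$ satisfies (2.4). On $\mathcal V$ we have $|\psi|\ge c\rho\sqrt m$. Hence $\|\Lambda_J\|\le CL/\sqrt m$ and $v:=\|\Lambda_J\|_F^2\le C$. Put $y=k^{-1/2}\operatorname{tr}\Lambda_J$.

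Let $B_\perp$ be the restriction of $B$ to $u^\perp$. With $\nu=\psi/|\psi|$ and $G=B_\perp^\top\nu$, we have $F=(U,|\psi|G)$. For an independent standard Gaussian $\zeta$, the matrix $\Gamma=B_\perp+\nu(\zeta-G)^\top$ is standard Gaussian and independent of $(t,g,G)$. We may impose $|\zeta|\le m$ at the cost of a factor $2$.

Multiply the last $k$ rows and columns of $F'$ by $\sqrt\lambda$, where $\lambda=r/(|\psi|\sqrt k)$. On $\mathcal U'$, the result differs from $0\oplus\lambda\Gamma^\top D\Gamma$ by a matrix of rank at most $6$ and norm at most $m^C$. For fixed $\epsilon\in(0,1)$ and large $n$, (T3) gives
$$\lambda^k|\det F'|\le m^C\det(\epsilon I+|yI+H_0|)\prod_{j\notin J}\big(1+\lambda|D_j||\gamma_j|^2/\epsilon\big),$$
with $H_0$ as in Lemma 3.1 for $\Lambda_0=\Lambda_J$.

Given $(t,g)$, the product is independent of $H_0$, and its mean is at most $\exp(CR^2/(\epsilon\sqrt K))$. The conditional density of $|\psi|G$ is at most $(2\pi)^{-k/2}|\psi|^{-k}$. Since $\omega k^{k/2}\asymp e^{n/2}$ and $m^C=e^{o(n)}$, (5.1), Fatou's lemma and Lemma 3.1(a) yield
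$$\mathbb E[N;\mathcal U']\le1+e^{n/2+o(n)}\liminf_{\eta\to0}\ \sup_{z\in\Omega}\ \mathbb E_\eta\big[\mathbf 1_{\mathcal V}\,e^{k\phi_\epsilon(y,v)+o(1)R^2}\big]. \tag{5.2}$$

*Step 3: bounds on $y$ and $v$.* Put $\Xi=T^2+R^2$, and work on $\mathcal V\cap\{|U|\le\eta\}$ with $\eta$ sufficiently small. We have
$$\sqrt k\,|\psi|\,y=\sigma\sqrt m\,T-\sum_{j\notin J}g_j\psi_j+g\cdot\psi .$$
By (2.4), $m\sigma^2+\sum_{j\notin J}\psi_j^2=(1+o(1))(1+v)|\psi|^2$. The Cauchy–Schwarz inequality gives
$$\sqrt k\,|y|\le(1+o(1))\sqrt{(1+v)\Xi}+1. \tag{5.3}$$

For fixed $M$, we claim that $\Xi\le Mn$ implies $v\le3/2+o(1)$. We may assume $v\ge1$, which forces $|\psi|\le C\rho\sqrt m$. The indices outside $J$ then contribute at most $R|\psi|=o(m\rho)$ to $U$. By (2.4), $|\bar F(\alpha,r)|=o(\rho)$. All zeros of $\bar F$ are nondegenerate, so $(\alpha,r)\to(0,r_*)$. The claim follows from (2.2) and (2.4).

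Next, (3.1) implies
$$2\,\mathbb E\log|y+\sqrt v\,\mathfrak s|+1-\frac{y^2}{1+v}\le\log\max(v,1). \tag{5.4}$$
Indeed, on $y^2\le4v$ the left side is affine in $y^2$ and equals $\log v$ at $y=0$. Outside this range, its derivative in $w$ has the sign of $1-w$. Its maximum there is $0$ if $v\le1$, and $\log v+2-4v/(1+v)\le\log v$ if $v\ge1$.

*Step 4: integration.* By (5.3), the integrand in (5.2) is at most $C^ne^{\sqrt n|T|+R^2/8}$, with $C$ independent of $\epsilon$. For $M\ge128$, we have
$$\mathbf 1\{\Xi>Mn\}\le\exp\big(\sqrt n|T|+R^2/8-n\sqrt{M/2}\big).$$
By Lemma 5.1 with $\xi=\pm2$ and $\theta=1/4$, we can fix $M$ so that $\{\Xi>Mn\}$ contributes $o(1)$ to (5.2).

On $\{\Xi\le Mn\}$, the pair $(y,v)$ stays in a compact set. Fix a small $\delta>0$. By (5.3), (5.4) and Dini's theorem, we can choose $\epsilon$ so that, on this event,
$$k\phi_\epsilon(y,v)\le\frac n2\log\frac3{2e}+\frac\Xi2+\delta n+o(n).$$
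If $\xi$ is the multiple of $\delta$ nearest to $T/\sqrt n$, then
$$\frac\Xi2\le\xi\sqrt n\,T-\frac{n\xi^2}2+\Big(\frac12-\delta\Big)R^2+(\delta^2+M\delta)n .$$
Apply Lemma 5.1 and sum over the finitely many possible $\xi$. Since $\delta$ is arbitrary, $\mathbb E[N;\mathcal U']\le(3/2)^{n/2}e^{o(n)}$. Markov's inequality completes the proof. ∎

## 6. Beyond real measurements

*Proof of Theorem 2.2.* Let $A$ have rows $a_j^*$. Put $t=Ax$, $s=Az$ and $\psi_j=(|s_j|^2-|t_j|^2)s_j$. The critical point equation is $A^*\psi=0$. All dimensions below are real dimensions of semialgebraic sets.

Suppose $m\le2n-2$. The differential of $z\mapsto(|s_j|^2)_j$ at $x$ is almost surely onto. Failure is an algebraic condition, so one example suffices: take $x=e_1$ and distinct rows among $e_1+e_l$ and $e_1+\mathrm ie_l$, $l\ge2$. The global minimizers near $x$ then form a manifold of dimension $2n-m\ge2$, which meets infinitely many circles.

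Now suppose $m\ge2n-1$. The critical points in $\mathbb Cx$ are $0$ and $e^{i\theta}x$. Fix $z\notin\mathbb Cx$. We claim that $\{A:A^*\psi=0\}$ has codimension at least $2n-1$. In a basis beginning with $x,z$, write $A=[t,s,B']$.

The part where $\psi=0$ has codimension at least $m$. Where $\psi\ne0$, the equation $B'^*\psi=0$ imposes $2n-4$ conditions on $B'$. It remains to show that $s^*\psi=t^*\psi=0$ has codimension at least $3$ in $(t,s)$. Put $c_j=\bar t_j\psi_j$, so that $\sum_jc_j=0$. Let $\ell$ be the number of nonzero $c_j$. Then $\ell\ne1$.

- If $\ell=0$, each of the $m\ge3$ pairs $(t_j,s_j)$ satisfies a nontrivial equation.
- If $\ell=2$, the vanishing $c_j$ give $m-2\ge1$ conditions. Cancellation of the other two gives one condition on moduli and one on arguments.
- If $\ell\ge3$, the equation $s^*\psi=0$ is a nontrivial condition on the moduli. For fixed moduli, $\sum_jc_j=0$ has codimension at least $2$ in the $\ell$ arguments. Indeed, the sum is a submersion unless all $c_j$ are parallel, and the parallel configurations have dimension $1\le\ell-2$.

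This proves the claim. The set of critical pairs $(A,z)$ with $z\notin\mathbb Cx$ thus has dimension at most $2mn+1$. For almost every $A$, its fiber has dimension at most $1$ and is a union of circles. The image of the fiber under $z\mapsto zz^*$ has dimension at most $0$, so it is finite. ∎

## 7. Conclusion and future work

When $m/n\to\infty$ and $\log m=o(n)$, the hyper ring of real Gaussian phase retrieval breaks into $(3/2)^{n/2+o(n)}$ strict saddles with high probability. The critical points elsewhere do not change this exponent. In the complex case, finiteness up to phase begins exactly at $m=2n-1$.

We have not determined the typical exponent at a fixed ratio $m/n>1$, the number of saddles of each index, or the number of critical circles in the complex case. The weighted count of Section 4 may be useful for all three.

## References

[1] M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112 (1987).

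[2] K. Asgari, A. Montanari and B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, preprint (2025).

[3] A. Auffinger and G. Ben Arous, Complexity of random smooth functions on the high-dimensional sphere, *Ann. Probab.* 41 (2013).

[4] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[5] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[6] J.-F. Cai, M. Huang, D. Li and Y. Wang, Nearly optimal bounds for the global geometric landscape of phase retrieval, *Inverse Problems* 39 (2023).

[7] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).

[8] L. Erdős, B. Schlein and H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices, *Ann. Probab.* 37 (2009).

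[9] Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, *Phys. Rev. Lett.* 92 (2004).

[10] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.* 18 (1995).

[11] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).

[12] T. Y. Hou, Z. Li and Z. Zhang, Analysis of asymptotic escape of strict saddle sets in manifold optimization, arXiv:1911.12518.

[13] S. Janson, Random regular graphs: asymptotic distributions and contiguity, *Combin. Probab. Comput.* 4 (1995).

[14] E. D. Kosov, Fractional smoothness of images of logarithmically concave measures under polynomials, *J. Math. Anal. Appl.* 462 (2018).

[15] A. Maillard, G. Ben Arous and G. Biroli, Landscape complexity for the empirical risk of generalized linear models, arXiv:1912.02143.

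[16] A. Maillard, T. Bonnaire and G. Biroli, Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval, arXiv:2602.17779.

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206, Springer, 1986.

[18] R. W. Robinson and N. C. Wormald, Almost all cubic graphs are Hamiltonian, *Random Structures Algorithms* 3 (1992).

[19] E. Seiler and B. Simon, An inequality among determinants, *Proc. Natl. Acad. Sci. USA* 72 (1975).

[20] E. Subag, The complexity of spherical $p$-spin models: a second moment approach, *Ann. Probab.* 45 (2017).

[21] E. Subag and O. Zeitouni, Concentration of the complexity of spherical pure $p$-spin models at arbitrary energies, arXiv:2109.03163.

[22] J. Sun, Q. Qu and J. Wright, A geometric analysis of phase retrieval, *Found. Comput. Math.* 18 (2018).
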